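# A smoothness threshold for the Powell–Yuan trust region algorithm

Claude

*Autonomous unpublished manuscript*

The trust region algorithm of Powell and Yuan for equality constrained optimization uses only first derivatives, but its analysis assumes three. We determine how much smoothness it needs, when the trial points and Hessian approximations are bounded and the constraint gradients are linearly independent. Global convergence is guaranteed for Hölder continuous gradients if and only if the exponent exceeds 1/2. At exponent 1/2 there can be convergence to non-stationary points from an open set of starting points and radii. A small change to the test on the penalty parameter gives global convergence for all continuously differentiable functions. Under the usual second order and quasi-Newton conditions, a convergent sequence of iterates of either version converges superlinearly, even if second derivatives exist only at its limit.

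*Key words:* Equality constrained optimization, Fletcher's penalty function, Hölder continuity, superlinear convergence, trust regions.

## 1. Introduction

Our subject is the problem

$$\text{minimize } f(x),\quad x\in\mathbb R^n,\qquad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. Let $g(x)=\nabla f(x)$, and let $A(x)$ be the $n\times m$ matrix of constraint gradients, which is assumed to have rank $m$. We put

$$\lambda(x)=A(x)^+g(x),\qquad P(x)=I-A(x)A(x)^+,\qquad \psi(x)=f(x)-\lambda(x)^Tc(x). \tag{1.2}$$

Norms are Euclidean, $c_k$ means $c(x_k)$, and similarly for other functions. We write $\pi_k=\|P_kg_k\|$, so $x_k$ is stationary when $\|c_k\|+\pi_k=0$.

Powell and Yuan (1991) calculate trial steps from a subproblem of the kind introduced by Celis, Dennis and Tapia (1985). They judge the steps by the penalty function $\psi+\sigma\|c\|^2$ of Fletcher (1970), which for smooth problems is differentiable and, if $\sigma$ is large, exact. They prove global and superlinear convergence for functions with continuous third derivatives. The algorithm itself makes sense for every problem of the form (1.1), because it predicts changes in the penalty function from a difference of multipliers instead of their derivative. We ask where, between one derivative and three, it stops working.

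Trust region methods for unconstrained optimization need only uniformly continuous gradients (Powell, 1975), and so do methods based on nondifferentiable penalty functions (Yuan, 1985; Burke, 1992). The latter require extra devices to avoid the Maratos effect. For trust region methods with multipliers in the merit function, El-Alem (1991) and Dennis, El-Alem and Maciel (1997) assume second derivatives. The weakest assumption that we know for such a method is Lipschitz continuity of gradients (Gomes, Maciel and Martínez, 1999). Recent work on Fletcher's function relies on differentiating it (Estrin et al., 2020; Goyens, Eftekhari and Boumal, 2024).

There is good reason to expect trouble below the Lipschitz class. Let $x=(u,v)$, $c(x)=v$ and $f(x)=u^2+F(v)$, so that Fletcher's function is

$$u^2+F(v)-vF'(v)+\sigma v^2. \tag{1.3}$$

If $F(v)=|v|^{1+\alpha}$ with $0<\alpha<1$, the solution is not a local minimizer of (1.3) for any $\sigma$. If $F'$ is Hölder continuous but nowhere differentiable, then (1.3) is not differentiable at any infeasible point.

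We show that the algorithm survives the loss of both properties, down to a sharp limit. Under the other assumptions of Powell and Yuan, a modulus of continuity $\omega$ for the gradients guarantees termination for every positive tolerance if and only if

$$\liminf_{t\to0}\ \omega(t)/\sqrt t=0. \tag{1.4}$$

Section 2 states the algorithm with an optional modification. Section 3 proves that (1.4) is sufficient and that the modified algorithm does not need it. Section 4 proves necessity, Section 5 treats superlinear convergence, and Section 6 comments on the results.

## 2. The algorithm

Given $x_k$, a symmetric matrix $B_k$ and a radius $\Delta_k$, the trial step $d_k$ is a global solution of

$$\text{minimize } Q_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{subject to } \|c_k+A_k^Td\|\le\zeta_k,\ \ \|d\|\le\Delta_k. \tag{2.1}$$

The number $\zeta_k$ may be chosen freely in the range

$$\min_{\|d\|\le b_1\Delta_k}\|c_k+A_k^Td\|\le\zeta_k\le\min_{\|d\|\le b_2\Delta_k}\|c_k+A_k^Td\|. \tag{2.2}$$

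Let $\hat d_k=P_kd_k$, $\bar d_k=d_k-\hat d_k$ and $\delta_k=\lambda(x_k+d_k)-\lambda_k$. The predicted change in $\phi_k=\psi+\sigma_k\|c\|^2$ is

$$D_k=T_k-M_k-\sigma_kV_k, \tag{2.3}$$

where

$$T_k=g_k^T\hat d_k+\tfrac12d_k^TB_k\hat d_k,\qquad M_k=\delta_k^T(c_k+\tfrac12A_k^Td_k),\qquad V_k=\|c_k\|^2-\|c_k+A_k^Td_k\|^2.$$

The calculation proceeds as follows.

*Step 0.* Choose $x_1$, $B_1$, $\Delta_1>0$, $\sigma_0>0$, $\varepsilon\ge0$, $0<b_2\le b_1<1$ and $0\le\nu\le\frac12$. Let $k=1$.

*Step 1.* Terminate if $\|c_k\|+\pi_k\le\varepsilon$. Otherwise obtain $d_k$ from (2.1) and (2.2).

*Step 2.* Let $N_k=T_k-M_k-\nu\min[T_k,0]$. If $N_k\le\frac12\sigma_{k-1}V_k$, put $\sigma_k=\sigma_{k-1}$. Otherwise put $\sigma_k=\max[2\sigma_{k-1},\,2N_k/V_k]$.

*Step 3.* Let $r_k=[\phi_k(x_k+d_k)-\phi_k(x_k)]/D_k$. Put $x_{k+1}=x_k+d_k$ if $r_k>0$, and $x_{k+1}=x_k$ otherwise. Put

$$\Delta_{k+1}=\begin{cases}\max[\Delta_k,4\|d_k\|],&r_k>0.9,\\ \Delta_k,&0.1\le r_k\le0.9,\\ \min[\Delta_k/4,\|d_k\|/2],&r_k<0.1.\end{cases} \tag{2.4}$$

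Choose $B_{k+1}$, increase $k$ by one and return to Step 1.

The case $\nu=0$ is exactly the algorithm of Powell and Yuan, and $\nu>0$ is the modification. Penalty tests that reserve part of the predicted decrease for the objective are familiar from line search methods, including that of Powell and Yuan (1986), so we claim no novelty for this device.

If $c_k\ne0$ then $V_k>0$. If $c_k=0$ then $M_k=V_k=0$ and $T_k=Q_k(d_k)<0$. Hence Step 2 is well defined and gives $D_k<0$. It also gives

$$D_k\le N_k,\qquad D_k\le\nu\min[T_k,0]-\tfrac12\sigma_kV_k, \tag{2.5}$$

$$\sigma_k\le4N_k/V_k\quad\text{whenever }\sigma_k>\sigma_{k-1}. \tag{2.6}$$

## 3. Global convergence

We keep the assumptions of Powell and Yuan that do not concern smoothness.

**Assumptions 3.1.** (a) All the points $x_k$ and $x_k+d_k$ lie in a compact convex set $\Omega$.

(b) The rank of $A(x)$ is $m$ throughout $\Omega$.

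(c) There is a constant $\beta$ such that $\|B_k\|\le\beta$ for all $k$.

The letters $C$ and $\gamma$ denote positive constants, independent of $k$, whose values may change between occurrences. By (2.4), the radii are bounded above. The first lemma involves only the subproblem, and (3.1) is taken from Powell and Yuan.

**Lemma 3.2.** *There is a constant $\kappa\in(0,1]$ such that every trial step satisfies*

$$\|c_k\|-\|c_k+A_k^Td_k\|\ge\min[\|c_k\|,\kappa\Delta_k],\qquad\|\bar d_k\|\le C\|c_k\|, \tag{3.1}$$

$$V_k\ge\|c_k\|\min[\|c_k\|,\kappa\Delta_k],\qquad V_k\ge\kappa\Delta_k\|c_k+A_k^Td_k\|, \tag{3.2}$$

$$\|d_k\|\ge\gamma\min[\Delta_k,\|c_k\|+\pi_k], \tag{3.3}$$

$$T_k\le-\gamma\pi_k^2\Delta_k+C\Delta_k^2. \tag{3.4}$$

*Further, if $s\ge0$ and $s^2+\|\bar d_k\|^2\le\Delta_k^2$, then*

$$T_k\le-s\pi_k+Cs^2+C\|c_k\|(s+\|d_k\|). \tag{3.5}$$

**Proof.** We omit the subscript $k$. Let $\kappa=\min[1,\,b_2/\max_\Omega\|A^+\|]$. If $c\ne0$, put $t=\min[1,\kappa\Delta/\|c\|]$. The vector $-t(A^+)^Tc$ has length at most $b_2\Delta$, so $\zeta\le(1-t)\|c\|$. This gives the first part of (3.1). The second follows from $\bar d=(A^+)^TA^Td$ and $\|A^Td\|\le2\|c\|$. Factorizing $V$ gives the first part of (3.2). The second follows because $c+A^Td=0$ unless $\|c\|>\kappa\Delta$.

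By (3.1), $\|A\|\|d\|\ge\min[\|c\|,\kappa\Delta]$. Moreover, if $\|d\|<\Delta$ then $P(g+Bd)=0$, so $\pi\le\beta\|d\|$. These two facts give (3.3).

Let $p=Pg/\pi$, with $p=0$ if $\pi=0$. The vector $\bar d-sp$ is feasible in (2.1), so

$$T+\tfrac12\bar d^TB\hat d=Q(d)-Q(\bar d)\le Q(\bar d-sp)-Q(\bar d)\le-s\pi+\beta s\|\bar d\|+\tfrac12\beta s^2,$$

which proves (3.5).

By (2.2), there is a vector $d^0$ with $Pd^0=0$, $\|d^0\|\le b_1\Delta$ and $\|c+A^Td^0\|\le\zeta$. Put $a=\sqrt{1-b_1}$. For $0\le t\le1$, the vector

$$(1-t^2)\bar d+t^2d^0-ta\Delta p$$

is feasible, since its squared length is at most $[(1-t^2a^2)^2+t^2a^2]\Delta^2\le\Delta^2$. Comparing its value of $Q$ with $Q(d)$, we find

$$g^T\hat d\le(2\Gamma t^2-ta\pi)\Delta+\beta\Delta^2,$$

where $\Gamma>\max_\Omega\|g\|$ is a constant. The choice $t=a\pi/(4\Gamma)$ gives (3.4). □

We measure smoothness on $\Omega$ and on a single step by

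$$\omega(t)=\max\{\|g(x)-g(y)\|+\|A(x)-A(y)\|:\ x,y\in\Omega,\ \|x-y\|\le t\},$$

$$\omega_k=\Delta_k+\max_{0\le t\le1}\{\|g(x_k+td_k)-g_k\|+\|A(x_k+td_k)-A_k\|\}.$$

Thus $\Delta_k\le\omega_k\le\Delta_k+\omega(\Delta_k)$, and $\omega(t)\to0$ as $t\to0$. The map $(A,g)\mapsto A^+g$ is Lipschitz continuous on compact sets where $A$ has rank $m$, and $\|c_k+\frac12A_k^Td_k\|\le\|c_k\|$. Hence

$$\|\delta_k\|\le C\omega_k,\qquad|M_k|\le\|\delta_k\|\|c_k\|. \tag{3.6}$$

**Lemma 3.3.** *Every iteration satisfies*

$$|r_k-1|\le C\omega_k\left(1+\frac{\Delta_k+\sigma_k\omega_k\Delta_k^2}{|D_k|}\right). \tag{3.7}$$

**Proof.** Let $R_f=f(x_k+d_k)-f_k-g_k^Td_k$ and $R_c=c(x_k+d_k)-c_k-A_k^Td_k$. Substitution gives the identity

$$\begin{aligned}(r_k-1)D_k={}&R_f-\lambda(x_k+d_k)^TR_c-\tfrac12\delta_k^TA_k^Td_k-\tfrac12d_k^TB_k\hat d_k\\&+\sigma_k\left[2(c_k+A_k^Td_k)^TR_c+\|R_c\|^2\right].\end{aligned} \tag{3.8}$$

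Both remainders have size at most $\omega_k\Delta_k$, so the first line is bounded in modulus by $C\omega_k\Delta_k$. By (3.2), the second is bounded by $C\omega_k\sigma_kV_k+\sigma_k\omega_k^2\Delta_k^2$. Finally, $\sigma_kV_k\le2|D_k|$ by (2.5). □

For the rest of this section $\varepsilon>0$, and constants may depend on $\varepsilon$. By (2.4), (3.3) and the test in Step 1, there is a constant $\theta\in(0,1)$ such that

$$\theta\Delta_k\le\Delta_{k+1}\le4\Delta_k. \tag{3.9}$$

Given $\mu\in(0,\kappa]$, we call iteration $k$ *near* if $\|c_k\|\le\mu\Delta_k$, and *far* otherwise.

**Lemma 3.4.** *The constant $\mu$ can be chosen so that near iterations have $\sigma_k=\sigma_{k-1}$ and*

$$|D_k|\ge\gamma\Delta_k,\qquad|r_k-1|\le C\omega_k(1+\sigma_k\Delta_k),\qquad\|c(x_k+d_k)\|\le\omega_k\Delta_k, \tag{3.10}$$

*while far iterations have*

$$|D_k|\ge\tfrac12\mu\sigma_k\|c_k\|\Delta_k\ge\tfrac12\mu^2\sigma_k\Delta_k^2,\qquad|r_k-1|\le C\omega_k(1+\Delta_k/|D_k|). \tag{3.11}$$

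*There is also a constant $K$ such that $\sigma_k\Delta_k<K$ whenever $\sigma_k>\sigma_{k-1}$.*

**Proof.** If $\mu$ is small, a near iteration has $\pi_k\ge\varepsilon/2$ and $\|\bar d_k\|\le\Delta_k/2$. Take $s=\eta\Delta_k$ in (3.5), where $\eta\le\frac12$ is a small positive constant that does not depend on $\mu$. With (3.6), this gives

$$T_k\le-\tfrac14\varepsilon\eta\Delta_k+C\mu\Delta_k,\qquad|M_k|\le C\mu\Delta_k,$$

where $C$ is independent of $\mu$. After reducing $\mu$, we have $T_k<0$ and $N_k\le\frac12T_k+|M_k|\le-\gamma\Delta_k$. Thus the penalty parameter is unchanged, and (3.10) follows from (2.5), (3.7) and $c_k+A_k^Td_k=0$.

On a far iteration, (3.2) gives $V_k\ge\mu\|c_k\|\Delta_k$, so (3.11) follows from (2.5) and (3.7). Inequality (3.5) with $s=0$ and (3.6) give $N_k\le\max[T_k,0]+|M_k|\le C\|c_k\|$. The last assertion now follows from (2.6). □

Without Lipschitz continuity of $\lambda$, the usual proof that $\sigma_k$ is bounded is not available. The next lemma allows for this.

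**Lemma 3.5.** *If the algorithm does not terminate, then only finitely many iterations are near.*

**Proof.** We begin with a consequence of (2.4). If $\sum\Delta_k^2$, taken over the iterations with $r_k\ge0.1$, is finite, then the whole sequence $\Delta_k$ tends to zero. Indeed, these iterations at most quadruple the radius, and all others divide it by at least four.

Suppose first that $\sigma_k$ is bounded, and hence eventually constant. Then $\phi_k(x_k)$ is eventually nonincreasing and is bounded below. Lemma 3.4 gives $|D_k|\ge\gamma\Delta_k^2$, so the opening remark shows that $\Delta_k\to0$ and $\omega_k\to0$. By (3.10), a sufficiently late near iteration has $r_k>0.9$, does not reduce the radius, and is followed by another near iteration. By induction the radius would never be reduced again, which is a contradiction.

Suppose next that $\sigma_k\to\infty$. Call iteration $k$ *safe* if it is near or if $\sigma_k\Delta_k\ge K$. Safe iterations do not increase the penalty parameter. It is therefore enough to show that every sufficiently late safe iteration is followed by another, for then there can be no late safe iterations.

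Assume that there are infinitely many safe $k$ for which $k+1$ is not safe. Along this subsequence $\theta\sigma_k\Delta_k\le\sigma_{k+1}\Delta_{k+1}<K$, so $\sigma_k\Delta_k$ is bounded, $\Delta_k\to0$ and $\omega_k\to0$. Then $r_k\to1$ along the subsequence. For its near members this follows from (3.10). For its far members it follows from (3.11), since they have $|D_k|\ge\frac12\mu^2K\Delta_k$. Thus eventually the step is accepted and $\Delta_{k+1}\ge\Delta_k$. This preserves each of the two conditions that define safety, and we have a contradiction. □

We can now describe the only way in which the algorithm can fail.

**Theorem 3.6.** *Let $f$ and $c$ be continuously differentiable, let Assumptions 3.1 hold, and let $\varepsilon>0$. If the algorithm does not terminate, then $\Delta_k\to0$ and $x_k$ converges to a feasible, non-stationary point $\bar x$. Moreover, for large $k$,*

$$\|x_k-\bar x\|+\Delta_k\le C\|c_k\|,\qquad|r_k-1|\le C\omega_k/\|c_k\|. \tag{3.12}$$

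**Proof.** By Lemma 3.5 we may confine attention to far iterations. We rescale the merit function, a standard device used for example by Byrd, Gilbert and Nocedal (2000). The nonnegative numbers

$$[\psi(x_k)-\min\nolimits_\Omega\psi]/\sigma_k+\|c_k\|^2$$

do not increase, and by (3.11) they fall by at least $0.05\mu^2\Delta_k^2$ when $r_k\ge0.1$. As in Lemma 3.5, $\Delta_k\to0$ and $\omega_k\to0$.

By (3.1), $\|c(x_k+d_k)\|\le\|c_k\|-\mu\Delta_k+\omega_k\Delta_k$. Hence, for large $k$, whether or not the step is accepted,

$$\tfrac12\mu\|x_{k+1}-x_k\|\le\|c_k\|-\|c_{k+1}\|. \tag{3.13}$$

Summation shows that $x_k$ has a limit $\bar x$ and that $\|x_k-\bar x\|\le2\|c_k\|/\mu$. Since $\Delta_k<\|c_k\|/\mu$, the first part of (3.12) holds. The second follows from (3.11) and $\sigma_k\ge\sigma_0$.

If $c(\bar x)\ne0$, then $r_k\to1$, which is incompatible with $\Delta_k\to0$. Thus $\bar x$ is feasible, and Step 1 gives $\|P(\bar x)g(\bar x)\|\ge\varepsilon$. □

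**Theorem 3.7.** *Let $f$ and $c$ be continuously differentiable, let Assumptions 3.1 hold, and let $\varepsilon>0$. Each of the following conditions implies termination:*

(a) $\liminf_{t\to0}\omega(t)/\sqrt t=0$;

(b) *$g$ and $A$ are differentiable at every feasible point of $\Omega$;*

(c) $\nu>0$.

**Proof.** Suppose that the algorithm does not terminate. By Theorem 3.6 and (3.4), there is an $\eta>0$ such that $T_k\le-2\eta\Delta_k$ for large $k$. In case (c), (2.5) gives $|D_k|\ge2\nu\eta\Delta_k$. Then $r_k\to1$ by (3.11), which contradicts $\Delta_k\to0$.

For the other cases we show that, for large $k$,

$$|r_k-1|\le C\omega_k^2/\Delta_k. \tag{3.14}$$

If $|M_k|\le\eta\Delta_k$, then $|D_k|\ge\eta\Delta_k$ by (2.3), and (3.14) follows from (3.11) and $\omega_k\ge\Delta_k$. Otherwise (3.6) gives $\|c_k\|\ge\gamma\Delta_k/\omega_k$, and (3.14) follows from (3.12).

In case (a), take $t_i\to0$ with $\omega(t_i)^2/t_i\to0$, and let $k=k(i)$ be the last index with $\Delta_k\ge\theta t_i$. Then $k(i)\to\infty$. Iteration $k$ reduces the radius, so $r_k<0.1$, and (3.9) gives $\Delta_k<t_i$. But then

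$$\omega_k^2/\Delta_k\le[t_i+\omega(t_i)]^2/(\theta t_i)\to0,$$

which contradicts (3.14).

In case (b) we use differentiability only at $\bar x$. With (3.12), it gives $\omega_k\le C_1\Delta_k+o(\|c_k\|)$ for some constant $C_1$. When $\omega_k\le2C_1\Delta_k$, we have $|r_k-1|\le C\Delta_k$ by (3.14). On the remaining iterations $\omega_k=o(\|c_k\|)$, and (3.12) applies. Thus $r_k\to1$, which is again a contradiction. □

## 4. Failure at the exponent one half

Throughout this section $\nu=0$, $n=2$, $m=1$ and $0<\varepsilon<\frac12$. For the main construction, fix $b\in[b_2,b_1]$, $\beta>0$ and $0<\underline\sigma\le\bar\sigma$, and let

$$\zeta_k=\min_{\|d\|\le b\Delta_k}\|c_k+A_k^Td\|,\qquad\|B_k\|\le\beta,\qquad\underline\sigma\le\sigma_0\le\bar\sigma. \tag{4.1}$$

Put $\tau=\sqrt{1-b^2}/b$, write points as $x=(u,v/\tau)$, and let $c(x)=v$. Regarding $f$ as a function of $u$ and $v$, we have $\lambda=f_v$, $\psi=f-vf_v$ and $\|Pg\|=|f_u|$. The steps will be in the direction $\partial=\partial_u-\partial_v$, along which $\psi$ decreases at the rate

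$$q=-\partial\psi=v\,\partial f_v-f_u. \tag{4.2}$$

We shall perturb the objective $-u$ so that $q$ is almost zero at most points.

Let $\eta=10^{-13}$. Let $S$ be a smooth function of period one such that $S'''\le1$, with equality outside $[0,\eta]+\mathbb Z$. It is obtained by subtracting from 1 a periodic bump of mean one and taking three antiderivatives of mean zero. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(t)=0$ for $t\le0$ and $\chi(t)=1$ for $t\ge1$. Put

$$a_j=2^{-j},\qquad l_j=\bar\sigma a_j^2,\qquad w_j=l_j/\eta,\qquad z_j=(u-v)/(2w_j),$$

where $j$ runs over the positive integers with $l_j\le a_j/8$. The intervals $I_j=[a_j-2l_j,\,a_j+2l_j]$ are disjoint. We call the strip $a_{j+1}\le v\le a_j$ *layer* $j$. Define

$$H_j=\frac{2w_j^2}{v}S'(z_j)-\frac{8w_j^3}{v^2}S(z_j),\qquad H=\sum_j\chi\Big(\frac{a_j-v}{l_j}\Big)\chi\Big(\frac{v-a_{j+1}}{l_{j+1}}\Big)H_j.$$

For a constant $L>0$ to be chosen, define $F$ by $F(0)=F'(0)=0$ and

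$$vF''(v)=-L\sum_j\chi(2-|v-a_j|/l_j),\qquad v>0.$$

Setting $F=H=0$ for $v\le0$, we take the objective

$$f=-u+F(v)+H(u,v). \tag{4.3}$$

A point of layer $j$ is called *ordinary* if $v$ lies in none of the intervals $I_i$ and $z_j\notin[0,\eta]+\mathbb Z$. All estimates below are uniform in $u$.

**Lemma 4.1.** *The gradient of (4.3) is Hölder continuous with exponent $\frac12$, and $\nabla(f+u)=O(v)$. If $L$ is large enough, then for all small $v>0$,*

$$q\ge-Cv^2,\qquad q+v\,\partial f_u\ge\tfrac12, \tag{4.4}$$

*and $|q|\le Cv^2$ at ordinary points.*

**Proof.** In layer $j$, the numbers $l_j$, $l_{j+1}$ and $w_j$ lie between constant multiples of $v^2$. Hence the derivatives of $H$ of order $i\le2$ are $O(v^{3-2i})$. Also $F''=O(1/v)$, and the integral of $|F''|$ over $I_j$ is $O(a_j)$, so $F'=O(v)$. Thus $f$ is continuously differentiable, $\nabla(f+u)=O(v)$, and $\nabla^2f=O(1/v)$ for $v>0$.

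Consider two points at distance $t\le1$ in the $(u,v)$ plane. Either both have $v\le2\sqrt t$, or $v\ge\sqrt t$ on the segment between them. In each case their gradients differ by $O(\sqrt t)$. The gradient is also bounded, so it is Hölder continuous.

The contributions of $-u+H$ to $q$ and to $v\,\partial f_u$ are bounded independently of $L$. The term $F$ adds $-vF''\ge0$ to $q$ and does not affect $f_u$. Where $|v-a_j|\le l_j$ for some $j$, we have $-vF''=L$, so a large $L$ gives (4.4) there.

In the rest of layer $j$ we have $H=H_j$, and differentiation gives

$$H_j-v\,\partial_vH_j=w_jS''(z_j)-\frac{24w_j^3}{v^2}S(z_j),\qquad\partial_uH_j=\frac{w_j}{v}S''(z_j)-\frac{4w_j^2}{v^2}S'(z_j).$$

Since $\partial z_j=1/w_j$, it follows that

$$q=1-S'''(z_j)-vF''+O(v^2),\qquad v\,\partial f_u=S'''(z_j)+O(v).$$

These formulae give the remaining assertions. □

We fix such an $L$, and put $s_k=\sqrt{1-b^2}\,\Delta_k$ and $\ell=100\bar\sigma$.

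**Lemma 4.2.** *There is a $v_0>0$ with the following property. Suppose that (4.1) holds, $\sigma_{k-1}=\sigma_0$, $0<v_k<v_0$ and $s_k\le4^{17}\ell v_k^2$. Then $\pi_k\ge\frac12$, $\sigma_k=\sigma_0$, $s_{k+1}\le4s_k$ and*

$$(u_{k+1},v_{k+1})=(u_k+s_k,\,v_k-s_k).$$

*If also $s_k\ge\ell v_k^2$ and all points of the step are ordinary, then $s_{k+1}=s_k/4$.*

**Proof.** We reduce $v_0$ as necessary. The bound on $\pi_k$ follows from $f_u=-1+O(v)$.

In the original coordinates, the feasible set of (2.1) consists of the vectors with $\|d\|\le\Delta_k$ whose second component is at most $-b\Delta_k$. Let $d^*=(s_k,-b\Delta_k)$, and write a feasible vector as $d=d^*-(y_1,y_2)$. The inequality $d^{*T}(d-d^*)\le0$ gives $0\le y_2\le\tau y_1$. Since $\nabla Q_k=(-1,0)+O(v_k)$ in the trust region, $Q_k(d)-Q_k(d^*)\ge y_1/2$. Thus $d_k=d^*$.

Write $s=s_k$ and $\bar v=v_k-s/2$, and parametrize the step by $t\in[0,s]$, so that $v=v_k-t$. By (4.2),

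$$V_k=2s\bar v,\qquad T_k=sf_u(x_k)+O(s^2),\qquad M_k=\int_0^s\frac{\bar v}{v}(f_u+q)\,dt.$$

On the step $f_u/v+1/v_k=O(1)$, and therefore

$$\int_0^s\Big(\frac{\bar v}{v}-1\Big)f_u\,dt=\int_0^s\Big(t-\frac s2\Big)\Big(\frac{f_u}{v}+\frac1{v_k}\Big)dt=O(s^2).$$

Using $\int_0^sf_u\,dt=sf_u(x_k)+\int_0^s(s-t)\,\partial f_u\,dt$, and then (4.4), we obtain

$$\begin{aligned}N_k&=-\int_0^s\Big[\frac{s-t}{v}\,(q+v\,\partial f_u)+\frac{\bar v-s+t}{v}\,q\Big]dt+O(s^2)\\&\le-\frac{s^2}{4v_k}+Csv_k^2.\end{aligned} \tag{4.5}$$

For small $v_0$, the last term is less than $\sigma_0s\bar v=\frac12\sigma_0V_k$. Hence $\sigma_k=\sigma_0$ and $|D_k|=\sigma_0V_k-N_k\ge s^2/(4v_k)$.

The actual reduction in $\phi_k$ is $2\sigma_0s\bar v+\int_0^sq\,dt$. It is positive by (4.4), so the step is accepted. If all points of the step are ordinary, the reduction is at most $2.4\bar\sigma sv_k$. Then $s\ge\ell v_k^2$ implies $r_k\le9.6\bar\sigma v_k^2/s<0.1$. Since $\|d_k\|=\Delta_k$, the statements about $s_{k+1}$ follow from (2.4). □

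**Theorem 4.3.** *Let $\nu=0$, $0<\varepsilon<\frac12$, and let (4.1) hold. For the objective (4.3) and the linear constraint $c=v$, there is a $v_0>0$ such that, whenever*

$$0<c(x_1)<v_0,\qquad0<\Delta_1\le100\,\bar\sigma\,c(x_1)^2,$$

*Assumptions 3.1 are satisfied, every step is accepted, the algorithm does not terminate, and the iterates converge to a non-stationary point.*

**Proof.** Call iteration $k$ *short* if $s_k\le\ell v_k^2$. The first iteration is short. Let $i$ be short, with $0<v_i<v_0$ and $\sigma_{i-1}=\sigma_0$. If $v_0$ is small, induction shows that Lemma 4.2 applies for $i\le k\le i+16$, because

$$s_k\le4^{k-i}s_i,\qquad0\le v_i-v_k\le4^{16}\ell v_i^2\le v_i/2. \tag{4.6}$$

We claim that one of the iterations $i+1,\dots,i+16$ is short.

The segment from $x_i$ to $x_{i+16}$ has length $O(v_i^2)$, so it meets at most two layers and at most one of the strips $v\in I_j$. If it meets layer $j$, then $v_i/2\le a_j\le2v_i$, and $z_j$ varies along it by at most $100\cdot4^{17}\eta<\frac12$. Hence the points of the segment that are not ordinary are covered by three intervals. Measured in $v$, their lengths are at most $8\bar\sigma v_i^2$.

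If the claim were false, each of the steps $i+1,\dots,i+16$ would have $s_k>25\bar\sigma v_i^2$. Each of the three intervals would then meet at most two of these steps. By Lemma 4.2, at least nine of the fifteen iterations $i+1,\dots,i+15$ would divide $s_k$ by four. This gives

$$s_{i+16}\le4^{1+6-9}s_i<25\bar\sigma v_i^2,$$

a contradiction.

Thus Lemma 4.2 applies on every iteration. All iterates lie on a bounded line segment and have $\pi_k\ge\frac12$, and Theorem 3.6 completes the proof. □

**Corollary 4.4.** *Let $\nu=0$, and let $\varpi$ be a positive function on $(0,\infty)$. The algorithm terminates in every calculation that satisfies $\varepsilon>0$, Assumptions 3.1 and $\omega(t)=O(\varpi(t))$ as $t\to0$, if and only if $\liminf_{t\to0}\varpi(t)/\sqrt t=0$. In particular, Hölder continuity of the gradients with exponent $\alpha$ guarantees termination if and only if $\alpha>\frac12$.*

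**Proof.** Sufficiency is Theorem 3.7(a). If the lower limit is positive, then the problem of Theorem 4.3 has $\omega(t)=O(\sqrt t)=O(\varpi(t))$. □

If the freedom in (2.2) is used unfavourably, failure occurs on a much simpler problem.

**Example 4.5.** Let $x=(u,v)$ and consider the convex problem

$$\text{minimize }\ \tfrac23|u+9v|^{3/2}-u\qquad\text{subject to } v=0, \tag{4.7}$$

whose solution is $(1,0)$. Take $b_2=0.1$, $b_1=0.8$, $B_k=0$, $\sigma_0=1$, $x_1=10^{-5}(-9,1)$ and $\Delta_1=10^{-8}$. We choose $\zeta_k$ so that the penalty parameter stays at one and

$$u_k+9v_k=0,\qquad0<v_k\le10^{-5},\qquad\Delta_k\le1300v_k^2. \tag{4.8}$$

At such a point $g_k=(-1,0)$. For $\frac34\le t\le9$, put $h=\Delta_k/\sqrt{1+t^2}$. The value $\zeta_k=v_k-h$ satisfies (2.2) and gives $d_k=h(t,-1)$. With $\bar v=v_k-h/2\in[0.99v_k,v_k]$ and $X=\sqrt{(9-t)h}$, we find

$$V_k=2h\bar v,\qquad N_k=9\bar vX-th,\qquad\psi(x_k+d_k)-\psi(x_k)=N_k+(\tfrac32-\tfrac23t)hX.$$

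If $\Delta_k<320v_k^2$, take $t=9$. Then $N_k<0$, $r_k=1$, $\Delta_{k+1}<1280v_k^2$ and $v_{k+1}\ge0.999v_k$, so (4.8) is preserved.

Otherwise, note that $N_k$ has the sign of

$$81(9-t)\sqrt{1+t^2}\;\bar v^2/t^2-\Delta_k.$$

The coefficient of $\bar v^2$ is 1485 at $t=\frac34$ and is less than 317 at $t=2$. Hence $N_k=0$ for some $t\in(\frac34,2)$, and we take this value. Then $X=9(9-t)\bar v/t>31\bar v$, so $\psi$ increases by more than $5h\bar v>V_k$. The step is rejected, and (4.8) is again preserved.

Thus $\pi_k=1$ for all $k$, and by Theorem 3.6 the iterates converge to the origin. If the exponent in (4.7) is raised by any amount, Theorem 3.7 excludes such behaviour.

## 5. Local superlinear convergence

Now let $\varepsilon=0$ and $0\le\nu\le\frac12$, and suppose that the algorithm does not terminate. Parts (b) and (c) below are the conditions used by Powell and Yuan, the second being that of Boggs, Tolle and Wang (1982). Part (a) replaces continuous third derivatives by second derivatives at one point.

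**Assumptions 5.1.** (a) $x_k\to x^*$, and $g$ and $A$ are differentiable at $x^*$.

(b) The derivative $W$ at $x^*$ of $G(x)=g(x)-A(x)\lambda(x^*)$ is positive definite on the null space of $A(x^*)^T$.

(c) $\|P_k(B_k-W)d_k\|=o(\|d_k\|)$.

The point $x^*$ is stationary. Otherwise $\|c_k\|+\pi_k$ would be bounded away from zero, and the same calculation would fail to terminate for some $\varepsilon>0$, contrary to the proof of Theorem 3.7(b). Therefore

$$G(x)=W(x-x^*)+o(\|x-x^*\|),\qquad Pg=PG,\qquad\lambda(x)-\lambda(x^*)=A(x)^+G(x). \tag{5.1}$$

Put $e_k=\|x_k-x^*\|>0$ and $\rho_k=\min[\Delta_k,e_k]$. By (b), the linear map

$$y\mapsto(A(x^*)^Ty,\ P(x^*)Wy) \tag{5.2}$$

is injective. Hence $\gamma e_k\le\|c_k\|+\pi_k\le Ce_k$. Here and in the rest of the section, $k$ is taken to be sufficiently large.

**Lemma 5.2.** *We have $\gamma\rho_k\le\|d_k\|\le C\rho_k$, $\|R_c\|\le Ce_k\rho_k$ and*

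$$|r_k-1|\le Ce_k+\frac{e_k\rho_k}{|D_k|}\,[\,o(1)+C\sigma_ke_k\rho_k\,]. \tag{5.3}$$

**Proof.** The lower bound on $\|d_k\|$ follows from (3.3). Since $\pi_k$ and $\|\bar d_k\|$ are $O(e_k)$, Assumptions 5.1(b) and (c) give

$$T_k=\tfrac12\hat d_k^TW\hat d_k+O(e_k\|d_k\|)+o(\|d_k\|^2)\ge\gamma\|d_k\|^2-Ce_k\|d_k\|.$$

Inequality (3.5) with $s=0$ gives $T_k\le Ce_k\|d_k\|$. Hence $\|d_k\|\le Ce_k$, and so $\|d_k\|\le C\rho_k$.

The whole step now lies within $O(e_k)$ of $x^*$, so differentiability of $A$ at $x^*$ gives the bound on $R_c$. From (5.1) and (c) we obtain

$$R_f-\lambda(x_k+d_k)^TR_c=\int_0^1[G(x_k+td_k)-G(x_k)]^Td_k\,dt+O(e_k^2\rho_k)=\tfrac12d_k^TWd_k+o(e_k\rho_k),$$

$$\delta_k^TA_k^Td_k=\bar d_k^TWd_k+o(e_k\rho_k),\qquad d_k^TB_k\hat d_k=\hat d_k^TWd_k+o(e_k\rho_k).$$

Thus the first line of (3.8) is $o(e_k\rho_k)$. By (3.2), the modulus of the second is at most $Ce_k\sigma_kV_k+C\sigma_ke_k^2\rho_k^2$. Now (5.3) follows from (2.5). □

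We define near and far iterations as before, but with a new constant $\mu\in(0,\kappa]$.

**Lemma 5.3.** *The constant $\mu$ can be chosen so that the following statements hold.*

(a) *On near iterations $|r_k-1|\le o(1)+C\sigma_ke_k\rho_k$, and $\sigma_k>\sigma_{k-1}$ implies $\sigma_k\le C$.*

(b) *On far iterations $|r_k-1|\le Ce_k+o(e_k)/(\sigma_k\|c_k\|)$, and $\sigma_k>\sigma_{k-1}$ implies $\sigma_k\Delta_k\le Ce_k$.*

**Proof.** By (5.1), $\|\delta_k\|\le Ce_k$. Hence $|M_k|\le Ce_k\|c_k\|$, and (3.5) with $s=0$ gives $N_k\le Ce_k\|c_k\|$.

Suppose that $\|c_k\|\le\mu\rho_k$. If $\mu$ is small, then $\pi_k\ge\gamma e_k$ and $\|\bar d_k\|\le\Delta_k/2$. For $0<\eta\le\frac12$, (3.5) with $s=\eta\rho_k$ gives

$$T_k\le(-\gamma\eta+C\eta^2+C\mu)e_k\rho_k,\qquad|M_k|\le C\mu e_k\rho_k,$$

with constants independent of $\eta$ and $\mu$. Choosing first $\eta$ and then $\mu$ small, we get $D_k\le N_k\le-\gamma e_k\rho_k$. The iteration is near, the penalty parameter is unchanged, and (a) follows from (5.3).

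Suppose instead that $\|c_k\|>\mu\rho_k$. Then $V_k\ge\mu\|c_k\|\rho_k$, so $|D_k|\ge\frac12\mu\sigma_k\|c_k\|\rho_k$. By (2.6), an increase in the penalty parameter implies $\sigma_k\rho_k\le Ce_k$. If the iteration is near, then $\rho_k<\Delta_k$, so $\rho_k=e_k$ and $|D_k|\ge\gamma e_k\rho_k$, which gives (a). If it is far, then $\mu\Delta_k<\|c_k\|\le Ce_k$, so $\Delta_k\le C\rho_k$. With $\rho_k<\|c_k\|/\mu$ and (5.3), this gives (b). □

**Theorem 5.4.** *Let $f$ and $c$ be continuously differentiable, let $\varepsilon=0$, and let the algorithm generate an infinite sequence that satisfies Assumptions 3.1 and 5.1. Then $\sigma_k$ is bounded, $r_k\to1$, and $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

**Proof.** There are infinitely many near iterations. Otherwise (3.1) and $\|R_c\|\le Ce_k\Delta_k$ would give (3.13) for all large $k$, and hence $e_k\le2\|c_k\|/\mu$. Lemma 5.3(b) would then imply $r_k\to1$, which is incompatible with $\mu\Delta_k<\|c_k\|\to0$.

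Call iteration $k$ safe if it is near or if $\sigma_k\Delta_k\ge1$. We show that a late safe iteration is followed by another. If it is far, then $\sigma_k\|c_k\|\ge\mu$, so $r_k>0.9$ and $\sigma_{k+1}\Delta_{k+1}\ge1$. If it is near, we use $\Delta_{k+1}\ge\gamma\rho_k$, which follows from (2.4) and Lemma 5.2. An accepted step gives

$$\|c_{k+1}\|=\|R_c\|\le Ce_k\rho_k\le\mu\Delta_{k+1}.$$

A rejected step has $|r_k-1|\ge1$, so $\sigma_k\rho_k\ge\gamma/e_k$ by Lemma 5.3(a), and again $\sigma_{k+1}\Delta_{k+1}\ge1$.

Thus all late iterations are safe. By Lemma 5.3, those that are far do not increase $\sigma_k$, and those that are near cannot increase it beyond a constant. Hence $\sigma_k$ is bounded. A far safe iteration has $\|c_k\|>\mu/\sigma_k$, so all late iterations are near, and $r_k\to1$.

Eventually, therefore, all steps are accepted and the radius is not reduced. Since $d_k\to0$, the trust region bound becomes inactive, and

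$$c_k+A_k^Td_k=0,\qquad P_k(g_k+B_kd_k)=0.$$

By (5.1), Assumption 5.1(c) and $\|d_k\|\le Ce_k$, the image of $x_{k+1}-x^*$ under the injective map (5.2) is $o(e_k)$. Hence $e_{k+1}=o(e_k)$. □

## 6. Discussion

The proof of (3.14) shows where the exponent comes from. Close to a feasible non-stationary point, a short far step is badly predicted only if two things happen. The multiplier term must cancel much of $T_k$, which requires $\omega_k\|c_k\|\ge\gamma\Delta_k$. The error in the prediction must also be comparable with the decrease in the penalty term, which requires $\|c_k\|\le C\omega_k$. Both can hold only if $\omega_k^2\ge\gamma\Delta_k$. Any $\nu>0$ prevents the cancellation, at no cost in function evaluations and without affecting Theorem 5.4.

The results do not depend on solving a subproblem with two quadratic constraints. Powell and Yuan mention a cheaper step, in which $\bar d_k$ is fixed as the shortest minimizer of $\|c_k+A_k^Td\|$ subject to $\|d\|\le b\Delta_k$, with $b\in[b_2,b_1]$, and $Q_k$ is minimized over the tangential component only. The proof of Lemma 3.2 remains valid with $d^0=\bar d_k$, since every comparison vector then has the same normal component as $d_k$. The steps in Section 4 are unchanged. Hence all our theorems hold for this version too.

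The strip of starting points provided by Theorem 4.3 is extremely thin, and we make no claim that the failure is common in practice. The theorem does show that it cannot be removed by small perturbations of the starting point, the radius or the penalty parameter, or by another choice of the matrices $B_k$ within the given bound. Its objective depends on the fraction $b$, however, while Example 4.5 selects each $\zeta_k$ precisely. We do not know whether a random choice of $\zeta_k$ in (2.2) would make the unmodified algorithm terminate almost surely for all continuously differentiable problems that satisfy Assumptions 3.1.
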